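# Limits of Bayesian Single Index Models with Ornstein–Uhlenbeck or Other Markov Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ornstein–Uhlenbeck (OU) prior on the link makes the Bayesian single index model cheap to fit, because its precision matrix is tridiagonal. We determine what this costs in the rate of posterior convergence, for Gaussian errors of known variance and empirical $L_2$ loss. For covariates uniform on $[0,1]^p$, an index without zero coordinates and a nonconstant linear link, no OU bandwidth gives a rate faster than $n^{-(p+2)/(3p+5)}$, and this rate is attained. The optimal rate stated by Dhara et al. (2020) therefore fails for smoothness $\beta>(p+2)/(p+1)$. We then allow arbitrary design-dependent Gaussian priors with tridiagonal precision, and any data-dependent mixture of polynomially many of their posteriors. In the worst case over designs and $\beta$-Hölder links, the best rate is, up to logarithms, $n^{-(2\beta-1)/(5\beta-2)}$ for $1<\beta\le2$ and $n^{-3/8}$ for $\beta\ge2$. A new tapered prior attains it when the index and prior mean are selected by least squares. In the same setting, precision matrices with $k$ subdiagonals reach the minimax exponent for every design if and only if $\beta\le k$.

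**MSC 2020 subject classifications:** Primary 62G20; secondary 62G08.

**Keywords:** Gaussian Markov prior, posterior contraction, lower bound, saturation, banded precision matrix.

## 1 Introduction

The single index model (SIM) explains a response through an unknown function $f$ of one linear combination $\alpha^{\mathrm T}x$ of $p$ covariates. Its appeal is that the regression function can be estimated at a one-dimensional rate. A Gaussian process prior on $f$ is expensive, however, since every new $\alpha$ changes an $n\times n$ covariance matrix. Dhara et al. (2020) avoid this expense with the OU process, whose precision matrix at the ordered index values is tridiagonal. Their Theorem 1 states that a suitable bandwidth gives the minimax rate $n^{-\beta/(2\beta+1)}$, up to logarithms, for a $\beta$-smooth link. It places no upper limit on $\beta$ and no condition on the design in $[0,1]^p$. We ask how much of this conclusion the OU prior, or any prior with the same sparsity, can deliver.

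Earlier work falls into three groups.

(a) Rescaling lets a rough prior recover a smoother truth. Brownian motion reaches $\beta\le1$ by prior mass arguments (van der Vaart and van Zanten, 2007). Direct calculations reach $\beta\le2$, for smoothness measured in the prior's own eigenbasis (Knapik et al., 2011) or at interior points of a regular design (Sniekers and van der Vaart, 2015). Kassi et al. (2026) give contraction rates for banded approximations of Gaussian processes.

(b) Lower bounds are known for a given prior or kernel (Castillo, 2008; Li et al., 2023). Closest to our OU result is the boundary bias of smoothing splines (Rice and Rosenblatt, 1983). For a first-derivative penalty and a regular univariate design, this effect limits the usable smoothness to $3/2$. Oehlert (1992) reduces it by relaxing the penalty near the boundary.

(c) Lower bounds for all Gaussian priors have been derived from the suboptimality of linear estimators (Giordano et al., 2022). That argument gives nothing for univariate Hölder classes, where linear estimators are minimax.

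These results suggest that a tridiagonal precision, adjusted to the design, should suffice for all $\beta\le2$. We show that over arbitrary designs it suffices only for $\beta\le1$. Between 1 and 2, the best such prior behaves as if the smoothness were $2-1/\beta$. We know of no earlier lower bound that covers all precision matrices of a given band.

In Section 2, we define the class of Markov priors. In Section 3, we construct a tapered prior. In Section 4, we give the exact, dimension-dependent limit of the OU prior, a lower bound for all Markov priors, and the rate of the tapered prior. Section 5 lists what remains open. Proofs are in the Appendices.

## 2 Markov Priors for SIM

The data are $D_n=\{(x_i,Y_i):i\le n\}$, with $x_i\in[0,1]^p$, $p\ge2$ fixed, and

$$Y_i=g_0(x_i)+\varepsilon_i,\qquad g_0(x)=f_0(\alpha_0^{\mathrm T}x).\tag{2.1}$$

The errors are independent $\mathrm N(0,1)$, as in the theory of Dhara et al. (2020). Index vectors have unit length and positive first coordinate. We identify a function with its vector of values at the design, and write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$.

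Given $\alpha$, call the distinct values $t_1<\dots<t_N$ of $\alpha^{\mathrm T}x_i$ the *sites*. Let $w_j$ be the fraction of observations at $t_j$, and let $W=\operatorname{diag}(w_j)$. A *Markov component of order $k$* consists of an index $\alpha$ and a Gaussian prior on $(f(t_1),\dots,f(t_N))$ with any mean $\mu$ and any precision matrix $Q\succeq0$ satisfying

$$Q_{jl}=0\quad\text{for }|j-l|>k.\tag{2.2}$$

All three ingredients may depend on the design. A singular $Q$ gives an improper prior, such as the random walks of Rue and Held (2005).

The centered OU prior with covariance $e^{-\kappa|t-t'|}$ has order 1. We write $\Pi_{\alpha,\kappa}(\cdot\mid D_n)$ for its posterior given $(\alpha,\kappa)$. Our $\kappa$ corresponds to $\sqrt\kappa$ in equation (2.3) of Dhara et al. (2020).

Put $A=Q/n$. Let $S$ act as $(W+A)^{-1}W$ on the vectors of $\mathbb R^n$ that are constant at each site, and as zero on their orthogonal complement. Then $S$ is symmetric and $0\preceq S\preceq I$. The posterior of $g$ under the component is $\mathrm N(\hat g,S)$, where

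$$\hat g=\mu+S(Y-\mu)=g_0-b+S\varepsilon,\qquad b=(I-S)(g_0-\mu).\tag{2.3}$$

Given $K$ components, a *mixed posterior* $\hat\Pi$ is any mixture of their $K$ posteriors with data-dependent weights. This covers hierarchical Bayes with discrete hyperpriors, empirical Bayes and cross-validation. Some limit on $K$ is needed for a lower bound, because unrestricted mixtures approximate every prior.

## 3 A Tapered Prior

The prior has two tuning constants, a block length and a number $\eta>0$. Cut $[-\sqrt p,\sqrt p]$ into blocks of that length. A block with at most $k$ sites is not penalized. In any other block, rescale the block to $[0,1]$, relabel its sites $z_1<\dots<z_N$, and let $\rho$ be their total weight. Write $D^i_jv$ for the divided difference of $v$ at $z_j,\dots,z_{j+i}$, and put $\Delta^i_j=z_{j+i}-z_j$.

Choose $\sigma\in[-1,1]^N$ to maximize $\sum_jw_j\sigma_jz_j^k$ subject to $\sum_jw_j\sigma_jz_j^i=0$ for $0\le i<k$. Define

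$$c^0_j=w_j\sigma_j,\qquad c^{i+1}_j=-\Delta^{i+1}_j\sum_{l\le j}c^i_l,\qquad q^i_j=|c^i_j|+\eta\rho\Delta^i_j.\tag{3.1}$$

The penalty of the block $B$ and the precision of the prior are

$$v^{\mathrm T}A_Bv=\eta\sum_{j=1}^{N-k}q^k_j(D^k_jv)^2,\qquad Q=W+n\sum_BA_B.\tag{3.2}$$

This is a proper prior of order $k$. For $k=1$ it has a closed form. With $F_j=w_1+\dots+w_j$,

$$v^{\mathrm T}A_Bv=\eta\sum_j\{\min(F_j,\rho-F_j)+\eta\rho\}\frac{(v_{j+1}-v_j)^2}{z_{j+1}-z_j}.$$

The idea of a penalty that fades near a boundary is due to Oehlert (1992). Here it fades at the ends of every block, at a speed set by the design weights. The vector $\sigma$ is the classical sign pattern of best $L_1$ polynomial approximation (see Karlin and Studden, 1966).

## 4 Theoretical Results

Let $\mathbb C^\beta$ be the Hölder space on $[-\sqrt p,\sqrt p]$, with unit ball $\mathcal F^\beta$. We write $\mathbb E_0$ for expectation under (2.1). Our first result concerns the OU prior. Put $\beta_p=(p+2)/(p+1)$.

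**Theorem 1.** *In (a) and (b), let the $x_i$ be independent and uniform on $[0,1]^p$.*

*(a) Suppose that no coordinate of $\alpha_0$ is zero, and that $f_0$ is continuously differentiable with $f_0'\ne0$ at an endpoint of $\{\alpha_0^{\mathrm T}x:x\in[0,1]^p\}$. Then, for some $c>0$,*

$$\sup_{\alpha,\ \kappa>0}\Pi_{\alpha,\kappa}\big(\|g-g_0\|_n\le c\,n^{-(p+2)/(3p+5)}\mid D_n\big)\to0\quad\text{in probability}.$$

*(b) Suppose that $f_0\in\mathbb C^\beta$ with $\beta>1$, and that $g_0$ is not constant on the cube. Put $\nu=\min(\beta,\beta_p)$ and $\kappa=n^{(1-2\nu)/(1+2\nu)}$, and give $\alpha$ a prior density bounded away from zero. Then the posterior satisfies $\mathbb E_0\Pi(\|g-g_0\|_n\le Cn^{-\nu/(2\nu+1)}\mid D_n)\to1$ for some $C$.*

*(c) For $g_0(x)=x_1$ there are deterministic designs for which the conclusion of (a) holds with radius $c\,n^{-1/3}$.*

Part (a) applies to every prior on $(\alpha,\kappa)$ and every data-driven choice of them. It covers $f_0(t)=t$, which belongs to every Hölder and Sobolev space on an interval. Theorem 1 of Dhara et al. (2020), as stated, therefore fails for every $\beta>\beta_p$. Part (b) shows that this threshold is exact for the uniform design.

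The dimension enters because the density of the index vanishes to order $p-1$ at the ends of its range. For the index $(1,1,1)/\sqrt3$ and the links $e^t$ and $t+t^2$ used in their simulations, the best OU rate under uniform covariates is $n^{-5/14}$.

We now turn to all Markov priors. Let $K=K_n$ and $H=1+\log K$. For $k<s\le\beta$, define

$$r_n(s)=n^{-\gamma/(2\gamma+1)}H^{-(\beta-\gamma)/(2\gamma+1)},\qquad\gamma=2k-\frac{k^2}{s}.\tag{4.1}$$

Since $s-\gamma=(s-k)^2/s>0$, this rate is slower than $n^{-\beta/(2\beta+1)}$ by a diverging factor whenever

$$H=o\big(n^{1/(2\beta+1)}\big).\tag{4.2}$$

**Theorem 2.** *Let $\beta>k$ and assume (4.2). There are $c>0$ and a sequence of designs such that, for any $K$ Markov components of order $k$ and any mixed posterior,*

$$\inf_{f_0\in\mathcal F^\beta,\ \alpha_0}\mathbb E_0\hat\Pi\big(\|g-g_0\|_n\le c\,r_n(\min(\beta,2k))\big)\to0.$$

**Theorem 3.** *Assume (4.2) and $K\ge n^{2p}$. Put $\bar r_n=r_n(\min(\beta,k+1))(\log n)^{1/4}$ if $\beta>k$, and $\bar r_n=n^{-\beta/(2\beta+1)}$ if $\beta\le k$. For every design there are at most $K$ components with precision (3.2) such that the posterior $\hat\Pi$ of the component minimizing $\|Y-\hat g\|_n$ satisfies*

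$$\mathbb E_0\hat\Pi\big(\|g-g_0\|_n\le C\bar r_n\big)\to1,$$

*uniformly over designs, $f_0\in\mathcal F^\beta$ and $\alpha_0$. If $\alpha_0$ is known, the conclusion also holds with $K=1$, for the ordinary posterior of one centered prior.*

Suppose $K\ge n^{2p}$ grows polynomially. Theorems 2 and 3 then show that order $k$ gives the minimax exponent for every design exactly when $\beta\le k$. Beyond this threshold, the bounds agree up to $(\log n)^{1/4}$ if $k=1$ or $\beta\le k+1$. In particular, the best worst-case rate for tridiagonal precision matrices is, up to logarithms,

$$n^{-(2\beta-1)/(5\beta-2)}\quad(1<\beta\le2),\qquad n^{-3/8}\quad(\beta\ge2).$$

This is polynomially faster than the OU limit in Theorem 1(c), and polynomially slower than the minimax rate. More hyperparameter values help little: the minimax rate stays out of reach as long as $\log K=o(n^{1/(2\beta+1)})$.

The design in Theorem 2 alternates heavily and lightly sampled stretches. To follow the curvature of the link where data are scarce, the prior must be weak there. A banded precision cannot reach across such a stretch, so the heavy stretches are smoothed almost separately. Each must then reproduce polynomials of degree $k$ accurately, which a prior of order $k$ can do only by hardly smoothing at all.

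## 5 Conclusion

The OU prior loses accuracy for two separate reasons. One is its constant stiffness, which brings the dimension back into the rate and which tapering improves at no cost in sparsity. The other is the Markov property itself, whose cost is given by Theorems 2 and 3.

Several questions remain. With an unknown index, Theorem 3 selects a component by least squares, and we have not shown that hierarchical Bayes weights attain the same rate. Our bounds do not match when $k\ge2$ and $\beta>k+1$. The designs in Theorems 1(c) and 2 are collinear and change with $n$, and regular designs may allow faster rates. Finally, smoother Matérn processes that are Markov only jointly with their derivatives are not covered by (2.2).

## Appendix A: Preliminaries

Throughout, $n$ is large. The constants $c,C>0$ may change between lines. They never depend on $n$, on a component, or on the small number $\delta$ used below.

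**Lemma 1.** *Let $Z\sim\mathrm N(a,V)$ in $\mathbb R^n$ with $V\preceq2I$.*

*(i) If $\|a\|_n\ge r$ or $\operatorname{tr}V\ge nr^2$, then $P(\|Z\|_n\le r/2)\le e^{-nr^2/16}$.*

*(ii) If $a=0$ and $\operatorname{tr}V\le nr^2$, then $P(\|Z\|_n>3r)\le e^{-nr^2}$.*

*Proof.* If $\|a\|_n\ge r$, project on $a$ and use the normal tail bound. In the other case of (i), Anderson's inequality lets us take $a=0$. With $T=\operatorname{tr}V$, Lemma 1 of Laurent and Massart (2000) shows that each of the events $n\|Z\|_n^2\le T-2\sqrt{2Tx}$ and $n\|Z\|_n^2\ge T+2\sqrt{2Tx}+4x$ has probability at most $e^{-x}$. Take $x=T/16$ for (i) and $x=nr^2$ for (ii). ∎

Suppose $K$ components have $\operatorname{tr}S\le Cnr^2$, where $\log(2K)=o(nr^2)$. By Lemma 1(ii), the normal tail bound and a union bound, with probability tending to one they all satisfy

$$\|S\varepsilon\|_n^2\le\langle\varepsilon,S\varepsilon\rangle_n\le Cr^2,\qquad|\langle\varepsilon,b\rangle_n|\le r\|b\|_n+r^2.\tag{A.1}$$

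Let $\|\cdot\|_{\mathbb H}$ be the reproducing kernel norm of the prior, so that $\|v\|_{\mathbb H}^2=v^{\mathrm T}Qv$ on the sites. We use the standard identities

$$\langle g,(I-S)g\rangle_n=\min_v\Big\{\|g-v\|_n^2+\frac{\|v\|^2_{\mathbb H}}n\Big\},\qquad S_{ii}=\max_v\frac{v_i^2}{n\|v\|_n^2+\|v\|^2_{\mathbb H}}.\tag{A.2}$$

The minimum is attained at $Sg$. For the OU prior, $v$ may range over functions on $\mathbb R$, with $\|v\|_{\mathbb H}^2=(2\kappa)^{-1}\int(v'^2+\kappa^2v^2)$.

For Appendices C and D, given $s$ and $\gamma$ as in (4.1), put

$$u=(H^{2\beta+1}/n)^{1/(2\gamma+1)},\qquad L=\lceil u^{-k/s}\rceil,\qquad R=\lceil u^{k/s-1}\rceil.$$

Under (4.2), $u\to0$ and $L,R\to\infty$. Substitution gives, with $r_n=r_n(s)$,

$$r_n\asymp H^{-\beta}L^{-k}R^{-2k},\qquad nr_n^2=H/u\asymp HLR,\qquad L^s\asymp(LR)^k.\tag{A.3}$$

## Appendix B: Proof of Theorem 1

Let $P$ be the uniform law and $P_n$ the empirical law of the design. Let $T_\alpha$ be the range of $\alpha^{\mathrm T}x$ over the cube. Uniformly in $\alpha$, the density of the index on $T_\alpha$ lies between $c\operatorname{dist}(t,\partial T_\alpha)^{p-1}$ and $C$. The lower bound holds because the cube contains the convex hull of each vertex and the inscribed ball.

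With probability tending to one,

$$\tfrac12P(B)-C\tfrac{\log n}{n}\le P_n(B)\le2P(B)+C\tfrac{\log n}{n}\tag{B.1}$$

for all slabs, balls and intersections of a slab with a ball. This is the relative deviation bound for Vapnik–Chervonenkis classes (Boucheron et al., 2005, Theorem 5.1). Half-spaces cut out polynomially many subsets of the design. Hence, again with probability tending to one,

$$\Big|\sum_{x_i\in B}\varepsilon_i\Big|\le C\sqrt{nP_n(B)\log n}\quad\text{for all half-spaces }B.\tag{B.2}$$

We work on these events. Let $\Sigma$ be the $n\times n$ prior covariance matrix, so that $S=\Sigma(I+\Sigma)^{-1}$. It is unchanged when $\alpha$ is replaced by $-\alpha$.

### Part (a)

Put $\ell=n^{-2/(3p+5)}$, $h=\ell^{(p+1)/2}$, $r=\ell^{(p+2)/2}$ and $\kappa_n=1/(nh^2)$. Then $nr^2=1/h$ and $\kappa_n\to0$. By Lemma 1(i), it suffices to show that every $(\alpha,\kappa)$ has $\operatorname{tr}S\ge c/h$ or $\|\hat g-g_0\|_n>\delta r$.

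Suppose $\kappa\ge\kappa_n$. In (A.2), take the tent function of height 1 centered at $\alpha^{\mathrm T}x_i$, with half-width $\min(h,1/\kappa)$. It has $\|v\|^2_{\mathbb H}\le nh+1$ and $n\|v\|_n^2\le Cnh$. Thus $S_{ii}\ge c/(nh)$ for every $i$, and $\operatorname{tr}S\ge c/h$.

Now suppose, for a contradiction, that $\kappa<\kappa_n$ and $\|\hat g-g_0\|_n\le\delta r$. Since $\hat g=\Sigma(Y-\hat g)$, we have $\hat g_i=v(\alpha^{\mathrm T}x_i)$, where

$$v(t)=\sum_ie^{-\kappa|t-\alpha^{\mathrm T}x_i|}(Y_i-\hat g_i).$$

Let $v_-(t)$ and $v_+(t)$ be the parts of this sum with $\alpha^{\mathrm T}x_i<t$ and $\alpha^{\mathrm T}x_i>t$. Put $F(t)=P_n(\alpha^{\mathrm T}x<t)$. Apply the Cauchy–Schwarz inequality to $g_0-\hat g$, and summation by parts with (B.2) to $\varepsilon$. This gives $|v_-|\le2\delta nr\sqrt F$ and $|v_+|\le2\delta nr$.

Between sites, $v'=\kappa(v_+-v_-)=\kappa v-2\kappa v_-$. Therefore $|v'|\le4\delta r/h^2$. Integrating the derivative of $e^{-\kappa t}v(t)$ also gives, for $t<t'$,

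$$|v(t')-v(t)|\le(t'-t)\big\{\kappa|v(t')|+4\delta rh^{-2}\sqrt{F(t')}\big\}.\tag{B.3}$$

Every set $B$ in (B.1) with $P(B)\gg(\log n)/n$ contains a design point where $|\hat g-g_0|\le2\delta r/\sqrt{P(B)}$. Put $d_0=\min_j|\alpha_{0j}|/2$. There are two cases.

*Case 1: $\alpha$ is at distance at least $d_0$ from both $\pm\alpha_0$.* Fix a ball inside the cube on which $f_0'(\alpha_0^{\mathrm T}x)$ is bounded away from zero. Move within it along the projection of $\alpha_0$ on $\alpha^\perp$. This gives points $x,x'$ with $\alpha^{\mathrm T}x=\alpha^{\mathrm T}x'$ and $|g_0(x)-g_0(x')|\ge c$.

Intersect balls of a small fixed radius around $x$ and $x'$ with the slab $|\alpha^{\mathrm T}(\cdot-x)|\le r$. Both sets have probability at least $cr$, so they contain design points at which $\hat g$ differs by at least $c/2$. The bound on $v'$ limits that difference to $8\delta r^2/h^2=8\delta\ell\to0$, a contradiction.

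*Case 2: $\alpha$ is within $d_0$ of $\alpha_0$ or $-\alpha_0$.* After reflections, we may assume that the endpoint in the hypothesis corresponds to the vertex $0$, and that all coordinates of $\alpha$ and $\alpha_0$ are at least $d_0$. Take balls of radius $c\ell$ around $(\ell,\dots,\ell)$ and $(2\ell,\dots,2\ell)$. Each contains a design point with error at most $C\delta r\ell^{-p/2}=C\delta\ell$.

Their index values satisfy $t<t'\le C\ell$ and $|v(t')-v(t)|\ge(c-C\delta)\ell$. But $F(t')\le C\ell^p$ and $r\ell^{p/2}=h^2$, so (B.3) bounds this difference by $C(\kappa_n+\delta)\ell$. This is a contradiction for small $\delta$. ∎

### Part (b)

Put $h=n^{-1/(2\nu+1)}$ and $r=h^\nu$, so that $n\kappa=h^{-2}$ and $nr^2=1/h$. For a function $v$ on $T_\alpha=[a_1,a_2]$, the least value of $\|\cdot\|^2_{\mathbb H}/n$ over its extensions is

$$\mathcal E_\alpha(v)=\frac{h^2}2\int_{T_\alpha}v'^2+\frac1{2n}\Big\{\kappa\int_{T_\alpha}v^2+v(a_1)^2+v(a_2)^2\Big\}.$$

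Write $\mathcal E_\alpha(\cdot,\cdot)$ for the associated bilinear form. Put $v_\alpha(x)=v(\alpha^{\mathrm T}x)$ and $\|v\|_*^2=\|v_\alpha\|_n^2+\mathcal E_\alpha(v)$.

*Step 1: bias at a given index.* We claim that, uniformly in $\alpha$ and $v$,

$$|\mathcal E_\alpha(f_0,v)|\le Cr\|v\|_*.\tag{B.4}$$

Let $m=\lceil1/h\rceil$. Place knots at distances $\frac12|T_\alpha|(j/m)^{2/(p+1)}$, $0\le j\le m$, from each end of $T_\alpha$. The $j$th cell from either end has length $\lambda_j\asymp h(jh)^{-(p-1)/(p+1)}$. By the density bound and (B.1), its empirical weight is at least $ch^2/\lambda_j$. Since $\nu\le\beta_p$, we have $(2\nu-1)(p-1)/(p+1)<1$ and $2\nu-2\le2/(p+1)$. Hence

$$\lambda_1+\lambda_2+\sum_j\lambda_j^{2\nu-1}\le Ch^{2\nu-2}.\tag{B.5}$$

Let $\psi$ be zero on the two end cells. On every other cell, let it equal the value of $f_0'$ at the left endpoint. Then $\int(f_0'-\psi)^2\le Ch^{2\nu-2}$, so $h^2|\int(f_0'-\psi)v'|\le Cr\|v\|_*$.

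The integral $\int\psi v'$ is minus the sum, over interior knots $t$, of $v(t)$ times the jump of $\psi$ at $t$. If $J$ is the cell to the left of $t$, the jump is $O(|J|^{\nu-1})$, except for the two outermost jumps, which are $O(1)$. Comparing $v(t)$ with the smallest $|v|$ at a site of $J$ gives

$$v(t)^2\le C|J|h^{-2}\Big\{\|(v1_J)_\alpha\|_n^2+h^2\int_Jv'^2\Big\}.$$

The Cauchy–Schwarz inequality and (B.5) now give $h^2|\int\psi v'|\le Cr\|v\|_*$. The other terms of $\mathcal E_\alpha(f_0,v)$ are at most $Cn^{-1/2}\|v\|_*$. This proves (B.4).

Let $g_\alpha(x)=f_0(\alpha^{\mathrm T}x)$. For $g=g_\alpha$, the objective in (A.2) at $f_0+v$ equals $\mathcal E_\alpha(f_0)+2\mathcal E_\alpha(f_0,v)+\|v\|_*^2$. By (B.4), its minimizer has $\|v\|_*\le Cr$. Thus

$$\|(I-S_\alpha)g_\alpha\|_n\le Cr,\qquad\langle g_\alpha,(I-S_\alpha)g_\alpha\rangle_n=\mathcal E_\alpha(f_0)+O(r^2).\tag{B.6}$$

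*Step 2: separation of indices.* Choose the sign of $\alpha$ so that $\alpha^{\mathrm T}\alpha_0\ge0$. Put $d=\|\alpha-\alpha_0\|$ and $G^2=\langle g_0-g_\alpha,(I-S_\alpha)(g_0-g_\alpha)\rangle_n$. Clearly $G\le\|g_0-g_\alpha\|_n\le Cd$. We show that $d\le C(G+r)$.

Let $v$ attain the minimum $G^2$ in (A.2), and put $U=g_0-g_\alpha-v_\alpha$. Then $\|U\|_n\le G$ and, on $T_\alpha$, $\|v\|_\infty+\|v'\|_1\le C(1+G/h)$.

Fix a smooth $\chi$, supported inside the cube, with $\int\chi(x)f_0'(\alpha_0^{\mathrm T}x)\,dx\ne0$. Take a unit vector $\theta\perp\alpha$ with $\theta^{\mathrm T}\alpha_0\ge d/\sqrt2$. The function $\theta^{\mathrm T}\nabla\chi$ integrates to zero against every function of $\alpha^{\mathrm T}x$. Therefore $|P(U\theta^{\mathrm T}\nabla\chi)|\ge cd$.

The coordinates of $1_B\nabla\chi$, with $B$ a half-space, form a Donsker class (van der Vaart and Wellner, 1996). So we may also assume that $\sup_B\|(P_n-P)1_B\nabla\chi\|\le\sqrt{(\log n)/n}$. Write each of $g_0$, $g_\alpha$ and $v_\alpha$ as a constant plus an integral of half-space indicators. This gives

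$$cd\le CG+C\sqrt{(\log n)/n}\,(1+G/h)\le C(G+r).$$

Also $\mathcal E_\alpha(f_0)-\mathcal E_{\alpha_0}(f_0)=O(h^2d+1/n)$. Expanding $g_0=g_\alpha+(g_0-g_\alpha)$ and using (B.6), we obtain $\|b_\alpha\|_n\le C(r+d)$ and

$$cd^2-Cr^2\le\langle g_0,(I-S_\alpha)g_0\rangle_n-\mathcal E_{\alpha_0}(f_0)\le C(d^2+r^2).\tag{B.7}$$

*Step 3: the posterior.* For any integer $j\ge1$, some $O(j)$ knots split $T_\alpha$ into open intervals whose lengths and weights are at most $1/j$. A function vanishing at these knots has $\|v_\alpha\|_n^2\le2\kappa j^{-2}\|v\|^2_{\mathbb H}$. So at most $Cj$ eigenvalues of $\Sigma_\alpha$ exceed $2/(hj)^2$, and none exceeds $n$. It follows that

$$\operatorname{tr}S_\alpha\le\log\det(I+\Sigma_\alpha)\le C/h=Cnr^2.$$

Apply (A.1) on an $n^{-2}$-net of indices. Since $\|S_\alpha-S_{\alpha'}\|_{\rm op}\le Cn\|\alpha-\alpha'\|$, it extends to all $\alpha$, with larger constants.

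Up to a term free of $\alpha$, the log marginal likelihood multiplied by $-2/n$ is

$$\langle g_0,(I-S_\alpha)g_0\rangle_n-\mathcal E_{\alpha_0}(f_0)+2\langle\varepsilon,b_\alpha\rangle_n-\langle\varepsilon,S_\alpha\varepsilon\rangle_n+n^{-1}\log\det(I+\Sigma_\alpha).$$

By (B.7), this lies between $cd^2-Cr^2$ and $C(d^2+r^2)$. The set $\{d\le r\}$ has prior mass at least $cr^{p-1}$. Hence the posterior concentrates on $\{d\le Cr\}$. There $\|\hat g-g_0\|_n\le Cr$, and Lemma 1(ii) completes the proof. ∎

### Part (c)

Use design points on the first coordinate axis. Put $\lceil n^{1/3}\rceil$ of them at each of $0$ and $1/4$, and space the rest equally in $[1/2,1]$. The index only rescales $\kappa$, so we may take $\alpha=(1,0,\dots,0)$.

Follow part (a) with $h=r=\kappa_n=n^{-1/3}$. The trace bound for $\kappa\ge\kappa_n$ is unchanged. If $\kappa<\kappa_n$ and $\|\hat g-g_0\|_n\le\delta r$, the errors at $0$ and $1/4$ are at most $\delta$, so $v(1/4)-v(0)\ge1/4-2\delta$. Since $F(1/4)\le2n^{-2/3}$, (B.3) bounds this difference by $C(\kappa_n+\delta)$. This is a contradiction for small $\delta$. ∎

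## Appendix C: Proof of Theorem 2

Use (A.3) with $s=\min(\beta,2k)$. Put $J=8k+1$, $M=\lceil2(J+1)^2H\rceil$ and $\rho=1/(ML)$.

*The design.* All points have the form $(t,0,\dots,0)$, and $\alpha_0=(1,0,\dots,0)$. Every component therefore orders the points by $t$.

Divide $[0,1]$ into $M$ equal *sections*, and give each an affine coordinate $z\in[-1,2]$. Divide the part $0\le z<1$ into $L$ *periods*, with coordinate $y=Lz-\lfloor Lz\rfloor$. Each period contains:

- a left group of $3k$ *light* sites, at $y=i/(12k)$ for $0\le i<3k$;
- $R$ *heavy* sites, at $y=1/3+i/(6R)$ for $0\le i<R$;
- a right group of $3k$ light sites, at $y=2/3+i/(12k)$ for $0\le i<3k$.

Give each light site $\lceil n\rho R^{-2k}\rceil$ observations, and spread the rest as evenly as possible over the heavy sites. By (A.3), $n\rho\ge cR^{4k+1}$. So light sites have weight of order $\rho R^{-2k}$ and heavy sites have weight of order $\rho/R$.

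*The links.* Fix a smooth $\chi$, supported in $(-1,2)$ and equal to 1 on $[0,1]$. For each of the $6k$ light positions, fix a smooth 1-periodic function $\psi$ that equals 1 there and 0 at the other light positions. Let $\varphi_1,\dots,\varphi_J$ list the $6k$ functions $\chi(z)L^{-\beta}\psi(Lz)$ and the functions $\chi(z)z^i$, $0\le i\le2k$.

For $\xi\in\{0,1\}^{M\times J}$, let $f_\xi$ equal $c_0M^{-\beta}\sum_i\xi_{mi}\varphi_i(z)$ on section $m$, and zero outside $[0,1]$. For a small fixed $c_0$, every $f_\xi$ lies in $\mathcal F^\beta$.

Say that a component *serves* $\xi$ if

$$\|(I-S)(f_\xi-\mu)\|_n\le\delta r_n\quad\text{and}\quad\operatorname{tr}S\le\delta^2nr_n^2.$$

It suffices to find a $\xi$ that no component serves. Indeed, averaged over the data, a draw from one component's posterior satisfies $g-g_0\sim\mathrm N(-b,S+S^2)$. A mixed posterior is at most the sum of the $K$ posteriors. Under such an $f_\xi$, Lemma 1(i) therefore gives

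$$\mathbb E_0\hat\Pi(\|g-g_0\|_n\le\delta r_n/2)\le Ke^{-\delta^2H/(16u)}\to0.$$

Suppose instead that every $\xi$ is served. Then one component serves a set $\mathcal A$ of uniform probability at least $1/K$. We show that its trace is too large.

*Step 1: the component nearly reproduces every $\varphi_i$ in many periods.* Measure the distance between two arrays by the number of sections in which they differ. Let $\bar d$ be the mean distance from a uniform $\xi$ to $\mathcal A$. The bounded differences inequality (McDiarmid, 1989) gives $1/K\le e^{-2\bar d^2/M}$, so $(J+1)\bar d\le M/2$.

Let $\xi^0=\xi$, and let $\xi^i$ be $\xi$ with its $i$th column flipped. Each $\xi^i$ is uniform. Hence, for some $\xi$, there are $\zeta^0,\dots,\zeta^J\in\mathcal A$ whose distances from $\xi^0,\dots,\xi^J$ sum to at most $M/2$.

Put $d_i=(f_{\zeta^i}-f_{\zeta^0})M^\beta/c_0$. On at least half of the sections, $d_i=\pm\varphi_i$ for all $i$. Also $\|(I-S)d_i\|_n\le C\delta L^{-k}R^{-2k}$, since the prior mean cancels.

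Let $E_j^2=\sum_i\{(I-S)d_i\}_j^2$ at site $j$. By Markov's inequality, at least a quarter of all periods lie in one of those sections and satisfy

$$\sum_{j\text{ in the period}}w_jE_j^2\le C\delta^2\rho L^{-2k}R^{-4k}.\tag{C.1}$$

Fix such a period. All its weights are at least $c\rho R^{-2k}$, so

$$E_j\le C\delta(LR)^{-k}\le C\delta L^{-s}\quad\text{throughout the period}.\tag{C.2}$$

Let $d$ be a linear combination of the $\varphi_i$ whose coefficient vector has norm at most $B$. Since $AS=W(I-S)$, the corresponding combination $v$ of the $\pm Sd_i$ satisfies

$$(Av)_j=w_j\{d(j)-v_j\},\qquad|d(j)-v_j|\le BE_j\tag{C.3}$$

at every site $j$ of the period.

*Step 2: the precision is small at the light sites.* Let $j$ be one of the middle $k$ sites of a light group. The sites $j-k,\dots,j+k$ all belong to that group. We can choose $d$ with $d(l)=\operatorname{sign}A_{jl}$ at these sites and with $B\le CL^s$. If $\beta\le2k$, use the periodic functions. If $\beta>2k$, interpolate by a polynomial of degree at most $2k$ in $y$, whose coefficients in $z$ are $O(L^{2k})$.

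For small $\delta$, (C.2) and (C.3) give $|d-v|\le1/2$ at these sites. Thus $\frac12\sum_l|A_{jl}|\le(Av)_j\le\frac12w_j$, and

$$\sum_l|A_{jl}|\le w_j\le C\rho R^{-2k}.\tag{C.4}$$

*Step 3: localized polynomials have small penalty.* For $0\le i\le k$, apply (C.3) to $d=y^i$, for which $B\le CL^k$. Call the resulting vector $v^i$. By (C.1), (C.2) and the Cauchy–Schwarz inequality, within the period

$$\max_j|v^i_j-y_j^i|\le C\delta R^{-k},\qquad\sum_jw_j|v^i_j-y_j^i|\le C\delta\rho R^{-2k}.\tag{C.5}$$

Let $\mathcal I$ run from the first middle site of the left group to the last middle site of the right group. Let $\tilde v^i$ equal $v^i$ on $\mathcal I$ and zero elsewhere. At the first $k$ and last $k$ sites of $\mathcal I$, (C.4) bounds $|(A\tilde v^i)_j|$ by $C\rho R^{-2k}$. At its other sites, (2.2) gives $(A\tilde v^i)_j=(Av^i)_j=w_j(y_j^i-v^i_j)$. Since $|\tilde v^i|\le2$,

$$(\tilde v^i)^{\mathrm T}A\tilde v^i\le C\rho R^{-2k},\qquad0\le i\le k.\tag{C.6}$$

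*Step 4: the heavy sites are hardly smoothed.* The Cholesky factorization gives $A=\sum_ja_ja_j^{\mathrm T}$, with $a_j$ supported on $\{j,\dots,j+k\}$. For singular $A$ this follows by a limit.

Suppose these $k+1$ sites are heavy sites of our period. Their Vandermonde matrix $(y_l^i)$ has an inverse of norm at most $CR^k$, by Lagrange's formula. By (C.5), the same holds for $(v_l^i)$ when $\delta$ is small. Thus

$$\|a_j\|^2\le CR^{2k}\sum_{i=0}^k(a_j^{\mathrm T}\tilde v^i)^2.$$

By (C.6), the sum of $\|a_j\|^2$ over all such $j$ is at most $C\rho$. These are the only vectors contributing to $A_{ll}$ at the $R-2k$ central heavy sites. So at least half of those sites have $A_{ll}\le C\rho/R\le Cw_l$.

Summing over the periods that satisfy (C.1),

$$\operatorname{tr}S=\sum_lw_l\{(W+A)^{-1}\}_{ll}\ge\sum_l\frac{w_l}{w_l+A_{ll}}\ge cMLR\ge cnr_n^2.$$

For small $\delta$ this contradicts $\operatorname{tr}S\le\delta^2nr_n^2$. ∎

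## Appendix D: Proof of Theorem 3

First let $\beta>k$. Use (A.3) with $s=\min(\beta,k+1)$. Take blocks of length $1/(HL)$ and $\eta=R^{-2k}$.

Let the index range over a $1/n$-net with $O(n^{p-1})$ points. Let the mean range over a net of $\mathcal F^\beta$, contained in $\mathcal F^\beta$, of supremum-norm radius $CH^{-\beta}$. The metric entropy of $\mathcal F^\beta$ at radius $\epsilon$ is $O(\epsilon^{-1/\beta})$, so $K^{1/2}$ means suffice. There are then at most $K$ components. If $\alpha_0$ is known and $K=1$, use $\alpha_0$ and the zero mean.

*Step 1: the weights in one block.* Summation by parts in (3.1) gives

$$\sum_jc^i_jD^i_jv=\sum_jw_j\sigma_jv_j,\qquad0\le i\le k.\tag{D.1}$$

The boundary term vanishes at each stage $i<k$, because (D.1) with $v=z^i$ gives $\sum_jc^i_j=0$.

By linear programming duality, there is a monic polynomial $\pi$ of degree $k$ such that $\sigma_j=\operatorname{sign}\pi(z_j)$ whenever $\pi(z_j)\ne0$. So $|\sigma_j|=1$ at all but $k$ sites.

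Moreover, $\sigma$ has at most $k$ sign changes. Otherwise $\pi$ would alternate weakly on $k+2$ sites. Its divided difference there is zero, which would force it to vanish at all of them.

The partial sums of a nonzero sequence with total zero have fewer sign changes than the sequence. Hence $c^i$ has at most $k-i$ sign changes. The sum of $c^k$ is the nonnegative maximum that defines $\sigma$, so $c^k\ge0$. Finally, $\sum_j\Delta_j^i\le k$ gives $\sum_jq^i_j\le C\rho$.

*Step 2: the trace.* Put $\mathcal N_i(v)=\sum_jq^i_j(D^i_jv)^2$. Fix $i<k$. Write $V_j=D^i_jv$ and $a_j=|\sum_{l\le j}c^i_l|+\eta\rho$, with $a_0=\eta\rho$. Then

$$\mathcal N_{i+1}(v)=\sum_j\frac{a_j(V_{j+1}-V_j)^2}{\Delta^{i+1}_j}.$$

By Step 1, the sequence $a$ has at most $2k+2$ monotone stretches, and it lies in $[\eta\rho,C\rho]$. Put $\theta_j=q^i_j/\max(a_{j-1},a_j)$. At the $O(k)$ indices where the partial sums cross zero, $\theta_j\le3$. Elsewhere, $\theta_j\le|\log(a_j/a_{j-1})|+\Delta^i_j$. Therefore $\sum_j\theta_j\le C\log n$.

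Given an integer $m\ge1$, split the monotone stretches greedily into $O(m)$ runs. Each run is a single index, or has $\sum\theta_j\le(\log n)/m$ and has $\sum\Delta_j^{i+1}\le1/m$ over its internal steps. Require $V=0$ at the end of each run toward which $a$ increases.

By the Cauchy–Schwarz inequality, $V_j^2\max(a_{j-1},a_j)$ is then at most $1/m$ times that run's contribution to $\mathcal N_{i+1}(v)$. Multiplying by $\theta_j$ and summing gives $\mathcal N_i(v)\le m^{-2}(\log n)\mathcal N_{i+1}(v)$.

Impose these constraints for every $i<k$, and also require $v_j=0$ wherever $|\sigma_j|<1$. On a subspace of codimension $O(m)$, we obtain

$$v^{\mathrm T}A_Bv\ge\Big(\frac m{R\sqrt{\log n}}\Big)^{2k}\sum_jw_jv_j^2.$$

By the min–max principle, the block contributes at most

$$C\sum_{m\ge0}\Big\{1+\Big(\frac m{R\sqrt{\log n}}\Big)^{2k}\Big\}^{-1}\le CR\sqrt{\log n}$$

to $\operatorname{tr}S$. An unpenalized block contributes at most $k$. There are $O(HL)$ blocks, so every component has $\operatorname{tr}S\le Cn\bar r_n^2$.

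*Step 3: one component has small bias.* Take the index nearest to $\alpha_0$ and the mean $\mu$ nearest to $f_0$. Replacing $g_0$ by $f_0(\alpha^{\mathrm T}x)$ changes the bias by $O(1/n)$.

Put $f=f_0-\mu$. It has supremum norm $O(H^{-\beta})$ and $\mathbb C^\beta$ norm at most 2. The interpolation inequality for Hölder norms gives $\|f^{(k)}\|_\infty\le CH^{k-\beta}$ and $\|f\|_{\mathbb C^s}\le CH^{s-\beta}$. In the coordinate of a block, we can therefore write

$$D^k_jf=\tau+\omega_j,\qquad|\tau|\le CH^{-\beta}L^{-k},\qquad|\omega_j|\le CH^{-\beta}L^{-s}.$$

Since $c^k\ge0$, (D.1) gives

$$v^{\mathrm T}A_Bf=\eta\tau\sum_jw_j\sigma_jv_j+\eta\sum_j(\eta\rho\Delta^k_j\tau+q^k_j\omega_j)D^k_jv.$$

Use the Cauchy–Schwarz inequality, together with $q_j^k\ge\eta\rho\Delta_j^k$ and $\sum_jq^k_j\le C\rho$. This yields

$$|v^{\mathrm T}A_Bf|\le C\sqrt\rho\,\big(\eta|\tau|+\sqrt\eta\max_j|\omega_j|\big)\Big(\sum_jw_jv_j^2+v^{\mathrm T}A_Bv\Big)^{1/2}.$$

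The middle factor is $O(r_n)$ by (A.3). Summing over blocks, and including the term $W/n$ of $A$, we get

$$|v^{\mathrm T}Af|\le Cr_n\{v^{\mathrm T}(W+A)v\}^{1/2}.$$

The bias solves $(W+A)b=Af$. Taking $v=b$ gives $\|b\|_n\le Cr_n$.

*Step 4: selection.* On the event (A.1) with $r=\bar r_n$, every component satisfies

$$\|Y-\hat g\|_n^2-\|\varepsilon\|_n^2=\|b\|_n^2+O(\bar r_n\|b\|_n+\bar r_n^2).$$

Comparison with the component of Step 3 shows that the selected one has $\|b\|_n\le C\bar r_n$. Hence $\|\hat g-g_0\|_n\le C\bar r_n$. Lemma 1(ii) bounds its posterior spread by $C\bar r_n$, which proves the case $\beta>k$.

If $\beta\le k$, use the same indices, the zero mean and blocks of length $n^{-1/(2\beta+1)}$. The null space of $A_B$ consists of the polynomials of degree below $k$. Take $\eta$ so large that every block contributes at most $k+1$ to the trace. Then $\operatorname{tr}S\le Cn\bar r_n^2$. For the index nearest to $\alpha_0$, insert a blockwise Taylor polynomial of $f_0$ in (A.2). This gives $\|b\|_n^2\le\langle g_0,(I-S)g_0\rangle_n\le C\bar r_n^2$, and Step 4 applies unchanged. ∎

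## References

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). "Theory of classification: a survey of some recent advances." *ESAIM: Probability and Statistics*, 9: 323–375.

Castillo, I. (2008). "Lower bounds for posterior rates with Gaussian process priors." *Electronic Journal of Statistics*, 2: 1281–1299.

Dhara, K., Lipsitz, S., Pati, D., and Sinha, D. (2020). "A new Bayesian single index model with or without covariates missing at random." *Bayesian Analysis*, 15(3): 759–780.

Giordano, M., Ray, K., and Schmidt-Hieber, J. (2022). "On the inability of Gaussian process regression to optimally learn compositional functions." In *Advances in Neural Information Processing Systems*, 35.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Kassi, O., Stankewitz, B., and Szabó, B. (2026). "Posterior contraction rates for banded approximations of Gaussian processes." arXiv:2611.16482.

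Knapik, B. T., van der Vaart, A. W., and van Zanten, J. H. (2011). "Bayesian inverse problems with Gaussian priors." *The Annals of Statistics*, 39(5): 2626–2657.

Laurent, B. and Massart, P. (2000). "Adaptive estimation of a quadratic functional by model selection." *The Annals of Statistics*, 28(5): 1302–1338.

Li, Y., Zhang, H., and Lin, Q. (2023). "On the saturation effect of kernel ridge regression." In *International Conference on Learning Representations*.

McDiarmid, C. (1989). "On the method of bounded differences." In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Oehlert, G. W. (1992). "Relaxed boundary smoothing splines." *The Annals of Statistics*, 20(1): 146–160.

Rice, J. and Rosenblatt, M. (1983). "Smoothing splines: regression, derivatives and deconvolution." *The Annals of Statistics*, 11(1): 141–156.

Rue, H. and Held, L. (2005). *Gaussian Markov Random Fields: Theory and Applications*. Chapman & Hall/CRC.

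Sniekers, S. and van der Vaart, A. W. (2015). "Credible sets in the fixed design model with Brownian motion prior." *Journal of Statistical Planning and Inference*, 166: 78–86.

van der Vaart, A. W. and van Zanten, J. H. (2007). "Bayesian inference with rescaled Gaussian process priors." *Electronic Journal of Statistics*, 1: 433–448.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
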